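# Information Directed Sampling Is Almost Everywhere Optimal for Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far information directed sampling (IDS) can be improved at individual parameters of a globally observable linear partial monitoring game with a compact action set. At Lebesgue almost every parameter, no policy beats IDS by more than logarithmic factors. The competing policy need not be consistent. A gain of $n^\eta$ is confined to a set of Hausdorff dimension at most $d-2\eta/(2-\eta)$. We also show that the $\tilde O(\sqrt n)$ bound known for curved action sets holds almost everywhere without curvature, and that IDS has regret exponent at least $p\in[1/2,2/3]$ only on a set of dimension at most $d-4+2/p$. Explicit games show that both dimension formulas are exact.

## 1 Introduction

Kirschner, Lattimore and Krause (2020) proved that IDS attains the minimax rate of every finite linear partial monitoring game, up to logarithmic factors. For compact action sets they obtained $\tilde O(n^{2/3})$ regret under global observability, and $\tilde O(\sqrt n)$ under uniform local observability or curvature. They left open the rates for continuous action sets, instance-dependent guarantees, and natural conditions under which a globally observable game yields the faster rate.

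A minimax lower bound exhibits one difficult parameter for each horizon. It allows another policy to be far better than IDS at nearly all other parameters. We show that no such policy exists, and we measure the room for improvement that remains.

**Linear Partial Monitoring.** A game consists of a compact set $\mathcal X\subset\mathbb R^d$ and known matrices $A_x\in\mathbb R^{d\times m}$. In round $t$ the learner plays $x_t\in\mathcal X$ and sees $a_t=A_{x_t}^\top\theta+\xi_t$, where $\theta$ is unknown. Define
$$h(\phi)=\max_{x\in\mathcal X}\langle x,\phi\rangle,\qquad g(x,\phi)=h(\phi)-\langle x,\phi\rangle,\qquad R_n(\phi)=\sum_{t=1}^n g(x_t,\phi).$$
Thus $R_n$ is a random, nonnegative, convex function on $\mathbb R^d$, and the regret is its value at $\theta$. The expected regret of a policy $\pi$ is $\mathfrak R_n(\pi,\theta)=\mathbb E_\theta[R_n(\theta)]$. Policies may randomize and are not told the horizon. The game is *globally observable* if every difference of two actions lies in the span of the columns of the matrices $A_z$.

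**Information Directed Sampling.** Let $V_t=\mathbf 1_d+\sum_{s\le t}A_{x_s}A_{x_s}^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}A_{x_s}a_s$. The confidence set for round $t$ is
$$\mathcal C_t=\{\phi:\|\phi-\hat\theta_{t-1}\|_{V_{t-1}}\le\beta_t^{1/2}\},\qquad \beta_t^{1/2}=\sqrt{\log\det V_{t-1}+4\log(t+1)}+1 .$$
The gap estimate and the information gain are
$$\Delta_t(x)=\min\Big\{1,\max_{\phi\in\mathcal C_t}g(x,\phi)\Big\},\qquad I_t(x)=\log\det(\mathbf 1_m+A_x^\top V_{t-1}^{-1}A_x).$$
Both extend linearly to distributions. IDS draws $x_t$ from a minimizer $\mu_t$ of $\Delta_t(\mu)^2/I_t(\mu)$, with $0/0=0$. This is the algorithm of Kirschner et al. (2020), with a confidence level of order $t^{-2}$ as in Kirschner et al. (2023).

**Our Contributions.** The following statements hold in every globally observable game.

1. For every policy $\pi$, almost every $\theta$ and all large $n$,
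$$\mathfrak R_n(\mathrm{IDS},\theta)\le(\log n)^7\,(1+\mathfrak R_n(\pi,\theta)).$$
2. For $0<\eta<2/3$, the parameters at which a policy gains a factor $n^{\eta-o(1)}$ over IDS, even along a subsequence, form a set of dimension at most $d-2\eta/(2-\eta)$.
3. IDS has regret $O(\sqrt n\log n)$ at almost every $\theta$. For $1/2\le p\le2/3$, its regret exponent is at least $p$ on a set of dimension at most $d-4+2/p$.

For every $d\ge2$ and $\eta\in(0,2/3)$, we construct a game and a policy that attain the dimension in the second statement. We also construct one game in which no policy improves the dimension in the third statement for any $p$.

**Related work.** IDS originates with Russo and Van Roy (2014), and its frequentist form with Kirschner and Krause (2018). Minimax regret has been related to the information ratio by Lattimore (2022) and to the decision-estimation coefficient by Foster et al. (2021). The classical lower bounds at a fixed parameter concern logarithmic regret and consistent policies (Lai and Robbins, 1985; Komiyama et al., 2015). Kirschner et al. (2021) match such a bound with a variant of IDS in finite-armed linear bandits. For curved action sets, Banerjee et al. (2022) show that low regret forces the design matrix to grow. To our knowledge, no earlier result compares a partial monitoring algorithm with unrestricted policies at almost every parameter, or finds the dimension of the exceptions.

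Showing that superefficiency is confined to a null set is the approach of Le Cam (1953) in estimation and Rissanen (1986) in coding; Vovk (2009) reviews the history. Our setting adds a difficulty: the policy chooses its own experiment, and the poorly observed direction varies with the parameter.

Several tools are borrowed. Our complexity measure is a local modulus in the spirit of Donoho and Liu (1991). The mixture step in Lemma 1 follows Kirschner et al. (2020) and Lattimore (2022, Lemma 5). Lemma 3 is a finite-scale form of known bounds on the singular sets of convex functions (see Buczolich and Seuret, 2018). Lemma 5 uses a crude form of the Gaussian surface area bound of Ball (1993).

**Notation.** We write $B$ for the closed unit ball, $\dim$ for Hausdorff dimension, and $E^r$ for the open $r$-neighborhood of a set $E$. "Almost every" refers to Lebesgue measure unless another measure is named. Constants $C$ depend only on the game and may change between lines.

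**Assumptions.** The game is globally observable, $\theta\in B$, $\operatorname{diam}\mathcal X\le1$, $\|A_x\|\le1$, and $x\mapsto A_x$ is continuous. The noise vectors are independent standard Gaussians.

Observations and regret depend only on the projection of $\theta$ onto the span $W$ of the columns, and IDS is unchanged if run in $W$. Taking a product with $W^\perp$ preserves null sets and codimension. We may therefore assume $W=\mathbb R^d$. Then there is a finite $\kappa$ with
$$\|v\|^2\le\kappa\max_{z\in\mathcal X}\|A_z^\top v\|^2\quad\text{for all }v .$$

## 2 Information Directed Sampling at a Fixed Parameter

The analysis rests on the second difference of the support function,
$$D_\theta(v)=h(\theta+v)+h(\theta-v)-2h(\theta).$$
Convexity and the diameter bound give $0\le D_\theta(v)\le\|v\|$. For every action $x$ we have $g(x,\theta+v)+g(x,\theta-v)=2g(x,\theta)+D_\theta(v)$, and hence
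$$R_t(\theta+v)+R_t(\theta-v)=2R_t(\theta)+tD_\theta(v).\tag{1}$$

Call $v$ an *$(n,M)$-witness at $\theta$* if
$$nD_\theta(v)\ge M\qquad\text{and}\qquad M\|A_z^\top v\|^2\le g(z,\theta)+D_\theta(v)\quad\text{for all }z\in\mathcal X .$$
Informally, ignoring the perturbation $v$ costs at least $M$, and so does detecting it. Let $M_n(\theta)$ be the supremum of the $M\ge0$ that admit a witness. We allow any real $n\ge1$ here.

A witness satisfies $M\|v\|^2\le\kappa(1+\|v\|)$. If $M\ge2\kappa$, this forces $\|v\|\le1$. Consequently, for every sequence of actions,
$$\|v\|^2\le\frac{2\kappa}{M},\qquad \|v\|_{V_t}^2\le\frac{2\kappa+R_t(\theta)+tD_\theta(v)}{M}.\tag{2}$$
Since $M\le n\|v\|$, it follows that $M_n(\theta)\le Cn^{2/3}$.

### 2.1 A General Regret Bound

**Lemma 1.** *For all $\theta\in B$, $n\ge2$ and $N\ge1$,*
$$\mathfrak R_n(\mathrm{IDS},\theta)\le\Big(\frac{2n}{N}+C\log^2n\Big)M_N(\theta)+\log(n+1).$$

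**Proof.** Since $V_{t-1}\preceq t\mathbf 1_d$, there is a constant $\lambda\in(0,1)$ with $\beta_t\le\lambda^{-1}\log(t+1)$. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-1/(t+1)$,
$$\|\theta-\hat\theta_{t-1}\|_{V_{t-1}}\le\sqrt{\log\det V_{t-1}+2\log(t+1)}+1 .$$
The right side is at most $\beta_t^{1/2}-\beta_t^{-1/2}\log(t+1)\le(1-\lambda)\beta_t^{1/2}$. We work on this event. There $g(\cdot,\theta)\le\Delta_t(\cdot)$, and every affine function $f$ that is nonnegative on the ellipsoid $\mathcal C_t$ satisfies
$$\max_{\mathcal C_t}f\le2f(\hat\theta_{t-1})\le 2f(\theta)/\lambda.\tag{3}$$

Let $x$ minimize $\Delta_t$, and put $\delta=\Delta_t(x)$ and $M=M_N(\theta)$. Kirschner et al. (2020, Section 2.2) show that $\Delta_t(\mu_t)\le2\delta$. So if $N\delta\le M$, then $\Delta_t(\mu_t)\le2M/N$.

Suppose instead that $N\delta>M$. If $x^*$ is optimal for $\theta$, then
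$$\delta\le\max_{\phi\in\mathcal C_t}g(x^*,\phi)\le\max_{\phi\in\mathcal C_t}D_\theta(\phi-\theta).$$
By continuity there is a $v$ with $D_\theta(v)=\delta$ and $\|v\|^2_{V_{t-1}}\le4\beta_t$. This $v$ is not an $(N,M')$-witness for any $M'>M$. By compactness, some action $z$ therefore satisfies
$$g(z,\theta)+\delta\le M\|A_z^\top v\|^2\le4\beta_tM\,\lambda_{\max}(A_z^\top V_{t-1}^{-1}A_z)\le8\beta_tMI_t(z).$$
The last step uses $s\le2\log(1+s)$ on $[0,1]$.

If $\delta<1$, the affine function $f(\phi)=\delta+g(z,\phi)-g(x,\phi)$ dominates $g(z,\cdot)$ on $\mathcal C_t$. Then (3) gives $\Delta_t(z)\le2(g(z,\theta)+\delta)/\lambda$. This inequality is trivial if $\delta=1$. In both cases $\Delta_t(z)\le16\beta_tMI_t(z)/\lambda$.

Compare $\mu_t$ with the distribution that plays $z$ with probability $\delta/\Delta_t(z)$ and $x$ otherwise. Its estimated gap is at most $2\delta$, so
$$\frac{\Delta_t(\mu_t)^2}{I_t(\mu_t)}\le\frac{4\delta\,\Delta_t(z)}{I_t(z)}\le\frac{64\beta_tM\delta}{\lambda}.$$
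Since $\delta\le\Delta_t(\mu_t)$, the two cases together give
$$\Delta_t(\mu_t)\le 2M/N+64\lambda^{-1}\beta_tM\,I_t(\mu_t).$$
Take expectations and sum, using $\sum_{t\le n}I_t(x_t)=\log\det V_n\le d\log(n+1)$. The failure events contribute at most $\sum_{t\le n}1/(t+1)\le\log(n+1)$. ∎

### 2.2 Regret Bound without Curvature

**Theorem 2.** *For almost every $\theta\in B$, $\mathfrak R_n(\mathrm{IDS},\theta)=O(\sqrt n\log n)$, with a constant that depends on $\theta$. For every $p\in[1/2,2/3]$,*
$$\dim\Big\{\theta\in B:\limsup_{n\to\infty}\frac{\log\mathfrak R_n(\mathrm{IDS},\theta)}{\log n}\ge p\Big\}\le d-4+\frac2p .$$

The reason is that a Lipschitz convex function can bend sharply only on a small set.

**Lemma 3.** *For $0<r\le1$ and $\delta>0$, let $H(r,\delta)$ be the set of $\theta\in B$ such that $D_\theta(v)\ge\delta$ for some $\|v\|\le r$. Then $\operatorname{vol}(H(r,\delta)^r)\le Cr^2/\delta$.*

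**Proof.** Take such $\theta$ and $v$, and let $\|\theta'-\theta\|\le r$. Put $f=g(x',\cdot)$, where $x'$ is optimal for $\theta'$, and let $s=2\sqrt d\,r$. The points $\theta\pm v$ lie in the convex hull of the points $\theta'\pm se_i$. Since $f$ is convex, nonnegative and zero at $\theta'$,
$$\delta\le f(\theta+v)+f(\theta-v)\le2\max_{i,\pm}f(\theta'\pm se_i)\le2\sum_{i=1}^dD_{\theta'}(se_i).$$
On a line parallel to $e_i$, the second derivative of $h$ is a measure of total mass at most $\operatorname{diam}\mathcal X\le1$. The integral of $D_{\theta'}(se_i)$ along the line is $s^2$ times that mass. Integrating over $[-2,2]^d$ and applying Markov's inequality proves the claim. ∎

We will twice use the following *covering principle*. Let $n$ range over the powers of two, and let $r_n$ be a constant times a negative power of $n$. Suppose the sets $E_n\subset B$ satisfy $\operatorname{vol}(E_n^{r_n})\le Cr_n^\sigma\log^2n$ for large $n$, where $0<\sigma\le1$. A maximal $r_n$-separated subset of $E_n$ gives a cover by $Cr_n^{\sigma-d}\log^2n$ balls of radius $r_n$. Summing over $n$ shows that the points lying in infinitely many $E_n$ form a set of dimension at most $d-\sigma$.

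**Proof of Theorem 2.** By Alexandrov's theorem, a finite convex function has a second-order expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Together with $D_\theta(v)\le\|v\|$, this gives for almost every $\theta$ a constant $K$ with $D_\theta(v)\le K\|v\|^2$ for all $v$. By (2), an $(N,M)$-witness with $M\ge2\kappa$ requires $M\le2\kappa KN/M$. Hence $M_N(\theta)=O(\sqrt N)$, and Lemma 1 with $N=n/\log^2n$ proves the first claim.

The second claim is trivial for $p=1/2$. Otherwise fix $q\in(1/2,p)$, and let $\theta$ belong to the displayed set. By Lemma 1 and monotonicity of the regret, $M_n(\theta)>n^q$ for infinitely many powers of two. For large such $n$, (2) gives $\theta\in H(r_n,n^{q-1})$ with $r_n=(2\kappa n^{-q})^{1/2}$. By Lemma 3, the $r_n$-neighborhood of this set has volume at most $Cn^{1-2q}\le Cr_n^{4-2/q}$. Apply the covering principle and let $q\uparrow p$. ∎

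## 3 Lower Bounds for Arbitrary Policies

### 3.1 Optimality Almost Everywhere

**Theorem 4.** *Let $\pi$ be any policy. For almost every $\theta\in B$, the regret of $\pi$ almost surely satisfies, for all sufficiently large $n$,*
$$1+R_n(\theta)\ge\frac{M_n(\theta)}{\log^5n}\qquad\text{and}\qquad 1+R_n(\theta)\ge\frac{\mathfrak R_n(\mathrm{IDS},\theta)}{\log^7n}.$$
*Both inequalities also hold for all large $n$ with $\mathfrak R_n(\pi,\theta)$ in place of $R_n(\theta)$.*

Together with Lemma 1, this identifies $M_n(\theta)$ as the optimal regret at almost every parameter, up to logarithmic factors and terms.

A two-point argument is not enough here, because a policy may do well at one of the two points. Instead we show that unusually small regret places $\theta$ close to the boundary of a sublevel set of $R_t$. That set is convex and known to the learner, so the posterior gives this event little weight.

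For $\rho,\varepsilon>0$, let $F_\theta(t,\rho,\varepsilon)$ be the event
$$R_t(\theta)\le\rho<R_t(\theta+v)\quad\text{for some $v$ with }\|v\|_{V_t}\le\varepsilon .$$

**Lemma 5.** *For every policy and all $t,\rho,\varepsilon$,*
$$\int_{2B}\mathbb P_\theta\big(F_\theta(t,\rho,\varepsilon)\big)\,d\theta\le C\varepsilon .$$

**Proof.** Draw $\theta$ from $\mathcal N(0,\mathbf 1_d)$. This density is bounded below on $2B$, so it suffices to bound the probability of the event under the joint law. Given the first $t$ rounds, $Z=V_t^{1/2}(\theta-\hat\theta_t)$ is a standard Gaussian. The set
$$K=\{V_t^{1/2}(\phi-\hat\theta_t):R_t(\phi)\le\rho\}$$
is convex and determined by those rounds.

On the event, $Z\in K$ and some point within distance $\varepsilon$ of $Z$ is outside $K$. By convexity, one of the $2d$ points $Z\pm\sqrt d\,\varepsilon e_i$ is outside $K$. Fix $i$, the sign, and the other coordinates of $Z$. Since $K$ meets each line in an interval, $Z_i$ is then confined to an interval of length $\sqrt d\,\varepsilon$. The total probability is at most $2d\sqrt d\,\varepsilon/\sqrt{2\pi}$. ∎

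**Proof of Theorem 4.** Consider the events $F_\theta(2^k,2^j,k^{-9/4})$ for $k\ge1$ and $0\le j\le k$. By Lemma 5 their integrated probabilities are summable. So for almost every $\theta$ there is, almost surely, a $k_0\ge1$ such that none of them occurs for $k\ge k_0$. Fix such an outcome.

Given $n\ge2$, let $\rho=2^j$ be the smallest power of two that is at least $\max\{1,R_n(\theta)\}$. Suppose $v$ is an $(n,M)$-witness with $M\ge\max\{4\rho,\kappa4^{k_0}\}$. Then $0<D_\theta(v)\le1$, so we can choose $t=2^k$ with
$$2\rho<tD_\theta(v)\le4\rho .$$
This choice has three properties:

- $t\le4\rho n/M\le n$;
- $t>\rho$, so $j\le k$;
- $t>2/\|v\|\ge\sqrt{2M/\kappa}$ by (2), so $k\ge k_0$.

We have $R_t(\theta)\le\rho$, while by (1) one of $R_t(\theta\pm v)$ exceeds $\rho$. Since $F_\theta(t,\rho,k^{-9/4})$ does not occur, (2) yields
$$(\log_2n)^{-9/2}\le k^{-9/2}<\|v\|_{V_t}^2\le\frac{(2\kappa+5)\rho}{M}.$$
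Including the values of $M$ excluded above, we obtain
$$M_n(\theta)\le\kappa4^{k_0}+C(\log n)^{9/2}(1+R_n(\theta)).$$
With Lemma 1 for $N=n$, this proves both almost sure inequalities, even with their right sides doubled. The doubled inequalities hold with probability at least $1/2$ for large $n$, which gives the claims in expectation. ∎

### 3.2 Polynomial Improvements

The set on which $\pi$ gains a factor $n^{\eta}$ is
$$S_\eta(\pi)=\Big\{\theta\in B:\limsup_{n\to\infty}\frac1{\log n}\log\frac{\mathfrak R_n(\mathrm{IDS},\theta)}{1+\mathfrak R_n(\pi,\theta)}\ge\eta\Big\}.$$
It is empty for $\eta>2/3$, by Lemma 1.

**Theorem 6.** *For every policy $\pi$ and every $\eta\in(0,2/3)$,*
$$\dim S_\eta(\pi)\le d-\frac{2\eta}{2-\eta}.$$

**Proof.** Fix $\eta'\in(0,\eta)$. For $n$ a power of two, put
$$L=n^{\eta'/2},\qquad r=\sqrt{L/n},\qquad\text{so that}\qquad 1/L=r^{2\eta'/(2-\eta')}.$$
Let $E_n$ be the set of $\theta\in B$ that have an $(n,L^2\rho)$-witness for some power of two $\rho\in[1,n]$ with $\rho\ge\mathfrak R_n(\pi,\theta)$.

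Rounding a horizon down to a power of two at most halves $M_n(\theta)$ and does not increase $\mathfrak R_n(\pi,\theta)$. By Lemma 1, every point of $S_\eta(\pi)$ therefore lies in infinitely many $E_n$. We show that for large $n$,
$$\operatorname{vol}(E_n^r)\le C\log^2(n)/L.\tag{4}$$
The covering principle and $\eta'\uparrow\eta$ then finish the proof.

Let $H=H(r,L^2/(20n))$. Lemma 3 gives $\operatorname{vol}(H^r)\le C/L$. Now take $\theta\in E_n\setminus H$, with level $\rho$ and witness $v$, and let $\theta'=\theta+u$ with $\|u\|\le r$. Choose a power of two $t$ with
$$10\rho<tD_\theta(v)\le20\rho .$$
Then $1\le t\le20n/L^2\le n$. Since $\theta\notin H$, we also have $tD_\theta(u)\le1$.

By Markov's inequality, the event $G=\{R_t(\theta)\le2\rho\}$ has $\mathbb P_\theta(G)\ge1/2$. The relative entropy between the first $t$ rounds under $\theta$ and under $\theta'$ is at most $tr^2/2\le10/L$. Pinsker's inequality gives $\mathbb P_{\theta'}(G)\ge1/4$ for large $n$.

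On $G$, identity (1) shows that $R_t(\theta\pm u)\le5\rho$. It also shows that $R_t(\theta+v)>5\rho$, after replacing $v$ by $-v$ if necessary. The point $\theta+v$ is the midpoint of $\theta-u$ and $\theta'+2v$, so convexity gives
$$R_t(\theta')\le5\rho<R_t(\theta'+2v).$$
By (2), $\|2v\|_{V_t}\le\varepsilon:=2\sqrt{2\kappa+22}/L$ on $G$. Hence $\mathbb P_{\theta'}(F_{\theta'}(t,5\rho,\varepsilon))\ge1/4$.

For a fixed pair $(t,\rho)$, Lemma 5 bounds the volume of such $\theta'$ by $C/L$. There are $O(\log^2n)$ pairs, which proves (4). ∎

## 4 Classification of Parameters

Theorems 2 and 6 are exact in every dimension $d\ge2$. The constructions and proofs are in the appendix.

**Theorem 7.** *There is a globally observable game such that, for every policy $\pi$ and every $p\in[1/2,2/3]$,*
$$\dim\Big\{\theta\in B:\liminf_{n\to\infty}\frac{\log\mathfrak R_n(\pi,\theta)}{\log n}\ge p\Big\}\ge d-4+\frac2p .$$

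These parameters are difficult at all large horizons, whereas Theorem 2 counts every parameter that is difficult infinitely often. In particular, every policy has regret at least $n^{2/3-o(1)}$ at fixed parameters that form a set of dimension at least $d-1$.

**Theorem 8.** *For every $\eta\in(0,2/3)$ there are a globally observable game and a policy $\pi$ with*
$$\dim S_\eta(\pi)=d-\frac{2\eta}{2-\eta}.$$

By Theorem 2, the optimal exponent is at most $1/2$ almost everywhere. Every positive value up to $1/2$ occurs.

**Corollary 9.** *For every $p\in(0,1/2]$ there are a globally observable game and a set of positive volume on which $\mathfrak R_n(\mathrm{IDS},\theta)=n^{p+o(1)}$. Every policy has regret at least $n^{p-o(1)}$ at almost every point of this set.*

## 5 Discussion

In a globally observable game, any polynomial improvement of IDS is confined to a null set, and Theorems 6 and 8 give the largest possible dimension of that set. The $n^{2/3}$ guarantee, in contrast, can be improved to $\sqrt n$ almost everywhere, and Theorems 2 and 7 give the size of the exceptions at each exponent.

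We have not optimized the logarithmic factors. The dimension is fixed throughout, so the kernelized setting is not covered. Lemma 5 uses Gaussian noise. Finally, the policy in Theorem 8 wins along a sparse sequence of horizons. We do not know the largest dimension of a set on which a policy can gain $n^\eta$ at all large horizons.

## Appendix A. Constructions and Proofs

### A.1 Threshold Games

It suffices to treat $d=2$. Appending coordinates that affect neither reward nor feedback adds $d-2$ to the dimension of each set constructed below.

Let $\nu$ be a measure on $[0,1]$ of mass at most one. For each interval $I$ of the form $[0,s]$ or $[0,s)$ with $s\in[0,1]$, define
$$x_I=\tfrac14\Big(\nu(I),\,-\int_Iy\,d\nu(y)\Big),\qquad x(s)=x_{[0,s]} .$$
These points form a compact set $\mathcal Y\subset[0,\frac14]\times[-\frac14,0]$ that contains $0$. On $\mathcal Y$, the first coordinate determines the second.

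Actions in $\mathcal Y$ have $A_x=0$. Every other action in our games is a downward translate of a point of $\mathcal Y$. Thus, whenever $\phi_2>0$,
$$h(\phi)=\tfrac14\int(\phi_1-y\phi_2)_+\,d\nu(y).$$
We use parameters in the trapezoid
$$\Theta=\{(bu,b):u\in[0,1],\ b\in[\tfrac14,\tfrac12]\},$$
on which the coordinates $(u,b)$ are bi-Lipschitz. Write $\nu[u\pm r]$ for $\nu([u-r,u+r])$. The formula for $h$ has three consequences for $\theta=(bu,b)\in\Theta$.

**(a)** For any sequence of actions and fixed $b$, the nonnegative convex function $u\mapsto R_n(bu,b)$ has second derivative $(nb/4)\nu\ge(n/16)\nu$.

**(b)** $g(x(s),\theta)\le|s-u|\;\nu\big((\min\{s,u\},\max\{s,u\}]\big)$.

**(c)** For $\|v\|\le1/8$, we have $D_\theta(v)=\frac14\int(|v_1-yv_2|-b|u-y|)_+\,d\nu(y)$. Hence, for such $v$ and for $0<r\le1/8$,
$$D_\theta(v)\le\|v\|\,\nu[u\pm8\|v\|],\qquad D_\theta(re_1)\ge\tfrac r8\,\nu[u\pm r].$$

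The *revealing game* of $\nu$ adds to $\mathcal Y$ the single action $z_0=(0,-1/2)$, with $A_{z_0}=\mathbf 1_2$. It satisfies our assumptions, and $g(z_0,\theta)\ge1/8$ on $\Theta$.

### A.2 Proof of Theorem 7

For each rational $\tau\in[0,1]$, put $\ell_k=2^{-k/\tau}$ if $\tau>0$, and $\ell_k=2^{-k^2}$ if $\tau=0$. Starting from $[0,1]$, replace every interval of level $k-1$ by its two end subintervals of length $\ell_k$. Let $\nu_\tau$ be the nonatomic probability measure that gives mass $2^{-k}$ to each interval of level $k$. It gives mass $O(r^\tau)$ to any interval of length $r$.

We use the revealing game of $\nu=\sum_\tau w_\tau\nu_\tau$, where the weights are positive and sum to one. Fix a policy $\pi$, a rational $\tau$ and $b\in[\frac14,\frac12]$. For $k\ge1$ let
$$j=k-\lceil\sqrt k\,\rceil,\qquad\rho_k=\ell_j^{-2},\qquad n_k=\Big\lfloor\frac{32\cdot2^k\rho_k}{w_\tau\ell_k}\Big\rfloor+1 .$$
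We claim that
$$\int\mathbb P_{(bu,b)}\big(R_{n_k}(bu,b)\le\rho_k\big)\,d\nu_\tau(u)\le16\cdot2^{j-k}.\tag{5}$$

On the event in (5), $z_0$ is played at most $N=\lceil8\rho_k\rceil$ times. Modify $\pi$ to play $0$ forever once it would exceed this budget. This does not decrease the probability of the event. The actions are now a function of $N$ independent samples $Y=(Y_1,\dots,Y_N)$ from $\mathcal N(\theta,\mathbf 1_2)$, and of independent randomness whose law does not involve $\theta$. We condition on the latter.

*Few parameters can have small regret at once.* The set
$$J(Y)=\{u'\in[0,1]:R_{n_k}(bu',b)\le\rho_k\}$$
is an interval. Suppose it contains three intervals of level $k$. By (a), the slope of $u'\mapsto R_{n_k}(bu',b)$ increases by at least $\sigma=n_kw_\tau2^{-k}/16$ across the middle one. On one of the outer two, the function therefore changes by at least $\sigma\ell_k/2>\rho_k$. This is impossible, because its values on $J(Y)$ lie in $[0,\rho_k]$. So $J(Y)$ contains at most two intervals of level $k$, and $\nu_\tau(J(Y))\le4\cdot2^{-k}$.

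*The samples cannot locate such a small set.* We use a maximal leakage bound (cf. Issa et al., 2020). Let $p_u$ be the density of $Y$. Then
$$\iint\mathbf 1\{u\in J(y)\}\,p_u(y)\,dy\,d\nu_\tau(u)\le4\cdot2^{-k}\int\sup_{u\in\operatorname{supp}\nu_\tau}p_u(y)\,dy .$$
As $u$ ranges over one interval of level $j$, the mean of $Y$ ranges over a segment of length $b\sqrt N\ell_j\le3$. The supremum of these Gaussian densities has integral $1+b\sqrt N\ell_j/\sqrt{2\pi}\le4$. There are $2^j$ such intervals, which proves (5).

The bounds in (5) are summable. So for $\nu_\tau$-almost every $u$ and all large $k$, the probability in (5) is at most $1/2$, and $\mathfrak R_{n_k}(\pi,\theta)\ge\rho_k/2$. Since the regret is nondecreasing,
$$\liminf_{n\to\infty}\frac{\log\mathfrak R_n(\pi,\theta)}{\log n}\ge\lim_{k\to\infty}\frac{\log\rho_k}{\log n_{k+1}}=\frac2{3+\tau}.$$

This holds for almost every $(u,b)$ under the product of $\nu_\tau$ and Lebesgue measure. That product gives mass $O(r^{1+\tau})$ to balls of radius $r$, so every set of full measure has dimension at least $1+\tau$. Taking the supremum over rational $\tau\in[0,2/p-3]$ gives $2/p-2$, which is the claim for $d=2$. ∎

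### A.3 Proof of Theorem 8

The policy below rounds an estimate to a grid along sparse horizons, in the manner of the superefficient estimators of Hodges and Le Cam (see Vovk, 2009). The game makes it cheap to find the nearest grid point, but expensive to learn on which side of it the parameter lies.

**The game.** Choose integers $n_0\ge2$ and $n_k\ge2n_{k-1}$ with $\log n_{k-1}=o(\log n_k)$. For $k\ge1$ set
$$\varepsilon_k=n_k^{-(2-\eta)/4},\qquad s_k=\big\lceil n_k^{(2-3\eta)/4}\big\rceil^{-1},\qquad w_k=1/n_{k-1}.$$
Let the sequence grow fast enough that $8\varepsilon_k<s_k\le1/2$ and $8s_{k+1}\le\varepsilon_k$.

Let $\nu_k$ be the uniform distribution on $\Gamma_k=\{0,s_k,\dots,1-s_k\}$, and put $\nu=\sum_kw_k\nu_k$. To $\mathcal Y$ we add the sets
$$\mathcal Y_k=\mathcal Y-s_k^2e_2,\qquad\text{with }A_x=w_k\mathbf 1_2\text{ for }x\in\mathcal Y_k .$$
These sets are disjoint, because $\mathcal Y$ is a graph over the first coordinate. Their union with $\mathcal Y$ is compact and has diameter at most one. The map $x\mapsto A_x$ is continuous because $w_k\to0$, and the game is globally observable.

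**The parameters.** Let
$$U=\bigcap_{k\ge1}\big(\Gamma_k+[\varepsilon_k,2\varepsilon_k]\big).$$
We use the following bound (Falconer, 2003, Example 4.6). Suppose each interval of level $k-1$ in a nested construction contains at least $m_k\ge2$ intervals of level $k$, separated by gaps of at least $\gamma_k$, with $\gamma_k$ decreasing. Then the limit set has dimension at least $\liminf_k\log(m_1\cdots m_{k-1})/\log(1/(m_k\gamma_k))$.

Here we can take $\gamma_k=s_k/2$ and, for $k\ge2$, $m_k=\lceil\varepsilon_{k-1}/(2s_k)\rceil$. This gives
$$\dim U\ge\lim_{k\to\infty}\frac{\log s_k}{\log\varepsilon_k}=1-\frac{2\eta}{2-\eta}.$$
So the set $\{(bu,b)\in\Theta:u\in U\}$ has dimension at least $2-2\eta/(2-\eta)$. By Theorem 6, it remains to find a policy $\pi$ for which this set lies in $S_\eta(\pi)$.

Fix a point $\theta=(bu,b)$ of the set and a large $k$. We drop the index from $n_k,\varepsilon_k,s_k,w_k$, and write $\lesssim$ for inequality up to a factor $n^{o(1)}$. Note that $1/w\lesssim1$. Let $y\in\Gamma_k$ be the point with $u-y\in[\varepsilon,2\varepsilon]$.

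Every point of $\Gamma_j$ with $j<k$ is at distance at least $\varepsilon_{k-1}\ge w>2\varepsilon$ from $u$. For $j\ge k$ we have $\nu_j[u\pm r]\le2r+s$. Therefore
$$\nu[u\pm r]\le3r/w+s\quad\text{for all }r\ge0,\qquad\nu\big((y,u]\big)\le\sum_{j>k}w_j\le2/n.\tag{6}$$

**The competing policy.** Stage $k$ consists of the rounds $n_{k-1}<t\le n_k$. It begins with a search of $T=\lceil\log^2(n)/(ws)^2\rceil$ rounds, cut short if the stage ends. For large $k$ the search fits in the stage.

During the search, the policy plays $x(\hat u)-s^2e_2$, starting with $\hat u=0$. After each round it averages the observations of the stage, divides by $w$, and projects onto $\Theta$. It then sets $\hat u$ to the ratio of the first coordinate to the second. After the search, it rounds $\hat u$ to the nearest $\hat y\in\Gamma_k$ and plays $x(\hat y)$ until the stage ends.

The coordinate ratio is $6$-Lipschitz on $\Theta$. After $i$ observations we thus have $|\hat u-u|\le6\|Z_i\|/(w\sqrt i)$, where $Z_i$ is a standard Gaussian in $\mathbb R^2$. By (b) and (6), a search round costs at most $4|\hat u-u|^2/w+2s^2$. The expected cost of the search is therefore at most
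$$1+\sum_{i\le T}\frac{288}{w^3i}+2Ts^2\lesssim1 .$$
With probability at least $1-1/n$, the final error is at most $s/4$, and then $\hat y=y$. In that case (b) and (6) bound the cost of the rest of the stage by $2$. Earlier stages cost at most $n_{k-1}\lesssim1$. Hence
$$\mathfrak R_n(\pi,\theta)\lesssim1.\tag{7}$$

**An upper bound for IDS near $\theta$.** Let $\theta'=(bu',b)\in\Theta$ with $|u'-u|\le s$. Let $v$ be an $(n,M)$-witness at $\theta'$ with $M\ge n^\eta$. By (2), $\|v\|\le1/8$, so (c) and (6) give
$$D_{\theta'}(v)\lesssim\|v\|(\|v\|+s).$$
The translate in $\mathcal Y_k$ of an optimal action for $\theta'$ has gap at most $s^2$. The witness condition for this action gives
$$Mw^2\|v\|^2\le s^2+D_{\theta'}(v)\lesssim s^2+\|v\|^2 .$$
Since $M\ge n^\eta$, it follows that $\|v\|\lesssim sM^{-1/2}$. Thus $M\le nD_{\theta'}(v)\lesssim ns^2M^{-1/2}$, and $M\lesssim(ns^2)^{2/3}\le n^\eta$. Lemma 1 now yields, uniformly over such $\theta'$,
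$$\mathfrak R_n(\mathrm{IDS},\theta')\lesssim n^\eta.\tag{8}$$

**A lower bound for IDS at $\theta$.** Fix $\zeta\in(0,\eta/3)$. Suppose that $\mathfrak R_n(\mathrm{IDS},\theta)\le n^{\eta-3\zeta}$ for infinitely many $k$, and consider only those $k$. Put $u'=y-n^\zeta\varepsilon$ and $\theta'=(bu',b)$. For large $k$ we have $\theta'\in\Theta$ and $|u'-u|\le3n^\zeta\varepsilon\le s$.

Actions in $\mathcal Y_j$ with $j\le k$ have gap at least $s^2/4$ at $\theta$. All other actions have $\|A_x\|\le1/n$. The relative entropy between $n$ rounds of IDS under $\theta$ and under $\theta'$ is therefore at most
$$\frac{(3n^\zeta\varepsilon)^2}{2}\Big(\frac{4n^{\eta-3\zeta}}{s^2}+\frac1n\Big)=O(n^{-\zeta}),$$
where we used $\varepsilon^2/s^2=O(n^{-\eta})$. The event $G=\{R_n(\theta)\le4n^{\eta-3\zeta}\}$ has $\mathbb P_\theta(G)\ge3/4$. By Pinsker's inequality, $\mathbb P_{\theta'}(G)\ge1/2$ for large $k$.

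By (a), the slope of $f(q)=R_n(bq,b)$ jumps at $y$ by at least $\sigma=nws/16$, and $\sigma\varepsilon=n^{\eta-o(1)}$. On $G$, the right derivative of $f$ at $y$ is at most $f(u)/\varepsilon\le\sigma/2$. The left derivative is then at most $-\sigma/2$, so
$$R_n(\theta')=f(u')\ge\sigma n^\zeta\varepsilon/2=n^{\eta+\zeta-o(1)}.$$
Since $\mathbb P_{\theta'}(G)\ge1/2$, this contradicts (8).

Hence $\mathfrak R_{n_k}(\mathrm{IDS},\theta)>n_k^{\eta-3\zeta}$ for all large $k$. As $\zeta$ is arbitrary, (7) shows that $\theta\in S_\eta(\pi)$. ∎

### A.4 Proof of Corollary 9

Let $\tau=2/p-3\ge1$, and choose $q\in(0,1/2]$ with $q(1-q)=4^{-\tau}$. Let $\nu$ be the law of a number in $[0,1]$ whose binary digits are independent Bernoulli$(q)$ variables. We use the revealing game of $\nu$.

For Lebesgue almost every $u$, the law of large numbers shows that the dyadic interval of level $k$ containing $u$ has mass $2^{-(\tau+o(1))k}$. By the Borel–Cantelli lemma, $u$ is eventually at distance at least $2^{-k}/k^2$ from the endpoints of this interval. Hence $\nu[u\pm r]=r^{\tau+o(1)}$ as $r\to0$.

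Let $\theta=(bu,b)\in\Theta$ for such a $u$. By (2) and (c), an $(n,M)$-witness with $M$ large requires $M\le nM^{-(1+\tau)/2+o(1)}$. Conversely, take $r=n^{-1/(3+\tau)}$. Then $re_1$ is a witness for
$$M=\min\{nD_\theta(re_1),\,1/(8r^2)\}\ge n^{2/(3+\tau)-o(1)} .$$
Thus $M_n(\theta)=n^{p+o(1)}$ at almost every $\theta\in\Theta$. Lemma 1 gives the upper bound for IDS. Theorem 4 gives the lower bound for every policy, including IDS. ∎
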